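\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{\mathrm{TV}}

\begin{document}

\title{\textbf{Which Robust Generalizations of the Rao Test Are Consistent?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical Rao test is consistent in every exponential family. This paper determines when that property survives the replacement of the likelihood by another divergence. For tests based on an averaged score, it survives exactly when the new score comes from applying a Markov generator to the old one. For continuous data it is incompatible with robustness: a divergence whose test has bounded influence in all exponential families is blind to a dense set of alternatives. A Bregman divergence gives consistent tests for all null densities if and only if its weights vary by a factor of at most two. The density power divergence test fails in standard models. Among regular natural exponential families with bounded continuous densities, in any dimension, every family except the normal has a blind alternative for almost every null value and tuning parameter. One additional statistic restores consistency for simple and composite hypotheses, uniformly over the alternatives and under contamination, and leaves the local asymptotics unchanged.
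\end{abstract}

\section{Introduction}

The score test of Rao (1948), also known as the Lagrange multiplier test (Aitchison and Silvey, 1958), requires the model to be fitted only under the null hypothesis. It examines the slope of the objective function at that fit, so it cannot tell the optimum from another stationary point. Its consistency is therefore not automatic. In exponential families the question does not arise, since the mean score is a difference of two mean value parameters and vanishes only at the truth.

Robust score tests have been developed along two lines. The first bounds the score in a way tailored to each model (Heritier and Ronchetti, 1994). The second chooses one robust divergence for all models and differentiates it. Basu, Ghosh, Martin and Pardo (2022), referred to below as BGMP, did this with the density power divergence of Basu et al.~(1998). Their construction continues to be carried over to new models; see, for example, Jaenada et al.~(2026). BGMP obtained null distributions, contiguous powers and influence functions, all of which are local. Their consistency theorem (Theorem 5 of the arXiv version) \emph{assumes} that the mean robust score is nonzero under the alternative, and it covers only simple hypotheses. Breakdown results for minimum divergence estimators (Roy et al., 2023, 2026) concern the global minimizer and do not settle that assumption.

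We ask whether a divergence can make the Rao test robust without making it inconsistent. The answer has four parts.

\begin{enumerate}
\item An averaged score gives consistent tests in all exponential families if and only if it is produced from the likelihood score by a Markov generator (Theorem \ref{T:markov}). This excludes every Bregman divergence that downweights by a factor of more than two. In the functional density power divergence class it leaves only the logarithmic member.
\item For continuous data, no divergence with a first variation is both robust and consistent in all exponential families, and combining finitely many divergences does not help. For discrete data both properties can be achieved (Theorem \ref{T:nogo}).
\item The assumption of BGMP holds for the normal mean. It fails, for almost all null values and tuning parameters, in every other regular natural exponential family with bounded continuous densities (Theorem \ref{T:normal}). In one dimension, a one-sided version of the test then has size tending to one.
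\item In exponential families with bounded densities, adding one term to the statistic of BGMP gives uniform consistency, also under a fixed small proportion of arbitrary outliers (Theorem \ref{T:repair}).
\end{enumerate}

That moment and score tests can be inconsistent is well known (Newey, 1985; Dom\'{\i}nguez and Lobato, 2004; Freedman, 2007), as is the related problem of multiple roots (Small et al., 2000). The breakdown of given score tests is studied by He et al.~(1990) and Ke and Avella Medina (2026). Estimating equations built from Markov generators are due to Baddeley (2000). The sufficiency half of Theorem \ref{T:markov} is the classical entropy production inequality, and the passage from a maximum principle to a generator follows the idea of Courr\`ege (1965). The normalized score (\ref{E:norm}) is that of Windham (1995), Jones et al.~(2001) and Fujisawa and Eguchi (2008). Our additional statistic estimates the mass parameter of Kanamori and Fujisawa (2015), and it enters in the manner of the power enhancement of Fan et al.~(2015). To our knowledge, the necessity of the Markov structure and the results in items 2--4 are new.

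Section 2 defines the class of tests. Simple null hypotheses are treated in Section 3 and composite ones in Section 4. Section 5 contains the impossibility theorem, Section 6 gives examples, and Section 7 concludes.

\section{Divergences and their scores}

Let $\{f_\theta:\theta\in\Theta\subset\R^p\}$ be a model with likelihood score $s_\theta$, and let $\beta>0$. The $\beta$-score of BGMP is
\[
u_\beta(x,\theta)=s_\theta(x)f_\theta^\beta(x)-\xi_\beta(\theta),\qquad
\xi_\beta(\theta)=\int s_\theta f_\theta^{1+\beta}.
\]
Write $U_{\beta,n}(\theta)$ for its sample mean, $K_\beta(\theta)$ for its covariance matrix under $f_\theta$, and $J_\beta(\theta)=\int s_\theta s_\theta^\top f_\theta^{1+\beta}$. The hypothesis $\theta=\theta_0$ is rejected when
\begin{equation}
R_{\beta,n}(\theta_0)=nU_{\beta,n}(\theta_0)^\top K_\beta(\theta_0)^{-1}U_{\beta,n}(\theta_0) \label{E:R}
\end{equation}
exceeds $\chi^2_{p,\alpha}$. We call $\theta\ne\theta_0$ a \emph{blind alternative} if $E_\theta u_\beta(X,\theta_0)=0$. Suppose that the score has finite variance. At a blind alternative, (\ref{E:R}) converges in law to a quadratic form in a centered normal vector, so the limiting power is less than one. At every other alternative the power tends to one.

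To treat all divergences together, fix a null distribution $P$, with density $f$, on a Borel subset of a Euclidean space. Expectation under $P$ is denoted by $E$, and functions that agree $P$-almost surely are identified. Let $\mathcal Q$ be the set of distributions $Q$ with bounded $dQ/dP$. For bounded $T$ put
\[
dP_T=e^T\,dP/E[e^T].
\]
Thus $\{P_{\theta T}:\theta\in\R\}$ is the exponential family through $P$ with sufficient statistic $T$. If a divergence $D(Q,\cdot)$ has a first variation at $P$, then $-\partial_\theta D(Q,P_{\theta T})|_{\theta=0}$ is a linear functional of $T$ that vanishes on constants. This is the quantity that a Rao-type test estimates and compares with zero.

\begin{definition}
A score functional at $P$ with $k$ components is a map
\[
U(Q,T)=E[a_QT],\qquad Q\in\mathcal Q,
\]
where $a_Q$ is an integrable $\R^k$-valued function with $E[a_Q]=0$. For bounded nonconstant $T$, the alternative $P_T$ is blind if $U(P_T,T)=0$. The functional is universally consistent if it has no blind alternative.
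\end{definition}

The case $k>1$ describes the joint use of several divergences. It is enough to consider one-parameter families. Indeed, if all the scores of a family with statistics $T_1,\dots,T_p$ vanish at the alternative $\theta$, then so does the score of $T=\sum_j\theta_jT_j$.

Most tests in use average a function of the observations, so that $U(Q,T)=E_Q[LT]$ for a linear map $L:L^\infty(P)\to L^2(P)$. We call $L$ a \emph{score operator} if the following conditions hold.
\begin{itemize}
\item[(S1)] $L1=0$, and $E[LT]=0$ for all $T$.
\item[(S2)] $E[T\,LT]>0$ for all nonconstant $T$.
\item[(S3)] If $T_j\to T$ boundedly and almost surely, then $LT_j\to LT$ in $L^1(P)$.
\end{itemize}
Condition (S2) is the usual positivity of $J$. For a score operator, universal consistency means that the power tends to one at every alternative in every exponential family with a bounded sufficient statistic.

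The likelihood corresponds to $LT=T-E[T]$. For a positive weight $w\in L^2(P)$, with $\bar w=E[w]$, two further score operators are
\begin{align}
LT&=w\,(T-E[T])-E\{w\,(T-E[T])\}, \label{E:breg}\\
LT&=w\,(T-\tau),\qquad \tau=E[wT]/\bar w. \label{E:norm}
\end{align}
The Bregman divergence $\int\{\Phi(g)-\Phi(f)-\Phi'(f)(g-f)\}$ gives (\ref{E:breg}) with $w=\omega(f)$ and $\omega(t)=t\Phi''(t)$; see Jana and Basu (2019) for the role of this class. The $\beta$-score is the case $w=f^\beta$. With the same weight, (\ref{E:norm}) is the estimating function of the logarithmic density power divergence, or $\gamma$-divergence.

\section{Consistency for a simple null hypothesis}

\subsection{The characterization}

The following lemma says that a set in which no observation can fall must never be reported as too frequent.

\begin{lemma}\label{L:empty}
Let $k=1$. Suppose that, for every bounded nonconstant $T$, $U(Q,T)$ is continuous under uniform convergence of $dQ/dP$, and $U(P_{\theta T},T)>0$ for small $\theta>0$. Let $A$ and $B$ be disjoint sets with $P(A)>0$ and $U(P(\cdot\mid A),\one_B)>0$. Then, for $b$ large, the family with statistic $T=\one_A-b\one_B$ contains a blind alternative.
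\end{lemma}

\begin{proof}
Put $Q=P(\cdot\mid A)$ and choose $b>0$ so that $U(Q,T)<0$. As $\theta\to\infty$, the density of $P_{\theta T}$ converges uniformly to that of $Q$. The continuous function $\theta\mapsto U(P_{\theta T},T)$ is therefore positive for small $\theta>0$ and negative for large $\theta$.
\end{proof}

\begin{theorem}\label{T:markov}
For a score operator $L$ the following are equivalent.
\begin{enumerate}
\item[a)] $L$ is universally consistent.
\item[b)] There is no blind alternative $P_T$ with $T$ taking at most three values.
\item[c)] $E[\one_A\,L\one_B]\le0$ for all disjoint sets $A$ and $B$.
\item[d)] There is a nonnegative kernel $q$ such that $N(dx,dy)=P(dx)q(x,dy)$ is a finite measure with equal marginals and
\begin{equation}
LT(x)=\int\{T(x)-T(y)\}\,q(x,dy). \label{E:gen}
\end{equation}
That is, $-L$ is a Markov jump generator for which $P$ is stationary.
\item[e)] $E[\ell(T)\,LT]>0$ for every bounded nonconstant $T$ and every continuous strictly increasing function $\ell$.
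\end{enumerate}
\end{theorem}

\begin{proof}
Taking $\ell=\exp$ shows that e) implies a). Clearly a) implies b). The derivative of $E_{P_{\theta T}}[LT]$ at $\theta=0$ is $E[T\,LT]>0$, so Lemma \ref{L:empty} applies and b) implies c).

Assume c), and write $\E(u,v)=E[u\,Lv]$. By (S3) there is a constant $C$ with $|\E(u,v)|\le C\|u\|_\infty\|v\|_\infty$. Take increasingly fine finite partitions $\Pi_1,\Pi_2,\dots$ that generate the Borel sets. For distinct cells $A_0,B_0\in\Pi_j$, the function
\[
(A,B)\mapsto-\E(\one_A,\one_B),\qquad A\subset A_0,\ B\subset B_0,
\]
is a finite nonnegative measure in each argument, by c) and (S3). On Euclidean Borel sets such a function extends uniquely to a measure on $A_0\times B_0$ (Berg et al., 1984, Theorem 2.1.10). By uniqueness these measures agree on overlaps. They define a measure $N$ on the complement of the diagonal, whose first marginal is absolutely continuous with respect to $P$.

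This measure is finite. Let $Z=\sum_{A\in\Pi_j}\pm\one_A$, with independent random signs. Since $L1=0$,
\[
\sum_{A,B\in\Pi_j,\ A\ne B}N(A\times B)=\sum_{A\in\Pi_j}\E(\one_A,\one_A).
\]
The right side is the average of $\E(Z,Z)$ over the signs, so it is at most $C$ for every $j$.

Next we claim that
\begin{equation}
\E(u,v)=\int u(x)\{v(x)-v(y)\}\,N(dx,dy). \label{E:form}
\end{equation}
This holds for indicators of distinct cells of $\Pi_j$. Both sides vanish when $v=1$, so it holds for all $\Pi_j$-measurable $u$ and $v$. Both sides are continuous in each argument under bounded pointwise convergence. The monotone class theorem, applied to one argument at a time, gives (\ref{E:form}) for all bounded $u$ and $v$. Taking $u=1$ and using (S1) shows that the marginals of $N$ are equal. Disintegrating $N$ gives d).

Finally assume d), and let $\Psi$ be a primitive of $\ell$. By convexity,
\begin{align*}
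E[\ell(T)\,LT]&=\int\ell(T(x))\{T(x)-T(y)\}\,dN\\
&\ge\int\{\Psi(T(x))-\Psi(T(y))\}\,dN=0.
\end{align*}
As $\Psi$ is strictly convex, equality requires $T(x)=T(y)$ for $N$-almost all $(x,y)$. Then $LT=0$, contrary to (S2). This proves e).
\end{proof}

By e), consistency in exponential families extends automatically to all alternatives whose likelihood ratio is a continuous strictly monotone function of the score. The likelihood has $q(x,dy)=P(dy)$. The normalized score (\ref{E:norm}) has $q(x,dy)=w(x)w(y)P(dy)/\bar w$. For the latter one also has directly
\begin{equation}
E[e^Tw\,(T-\tau)]=E[w\,(e^T-e^\tau)(T-\tau)]>0, \label{E:direct}
\end{equation}
which covers unbounded nonconstant $T$ whenever the expectations exist.

\begin{remark}
\normalfont On a finite sample space, a smooth proper scoring rule awards $\partial_xH(f)$ to the forecast $f$ when $x$ occurs, where $H$ is convex and positively homogeneous. Its score operator is $LT(x)=\sum_y\partial_x\partial_yH(f)f(y)T(y)$. Condition c) says that the mixed second derivatives of $H$ are nonpositive. Hence, under (S2), the rule is universally consistent at every positive $f$ if and only if $H$ is submodular, that is, $H(f\vee g)+H(f\wedge g)\le H(f)+H(g)$.
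\end{remark}

\subsection{Two classes of robust divergences}

\begin{corollary}\label{C:breg}
The operator (\ref{E:breg}) is universally consistent if and only if
\begin{equation}
w(x)+w(y)\ge\bar w\quad\text{for $P\otimes P$-almost all $(x,y)$ with $x\ne y$.} \label{E:two}
\end{equation}
A Bregman divergence with $\omega>0$ is universally consistent at every Lebesgue density $f$ on $\R$ with $\omega(f)\in L^2(P)$ if and only if $\sup\omega\le2\inf\omega$.
\end{corollary}

\begin{proof}
For disjoint $A$ and $B$, a direct calculation gives
\[
E[\one_A\,L\one_B]=-\int_A\int_B\{w(x)+w(y)-\bar w\}\,P(dy)P(dx).
\]
So (\ref{E:two}) is condition c), and it holds when $\sup\omega\le2\inf\omega$. Conversely, given $s,t>0$, take a density equal to $s$ on a set of probability $1-\eta$ and to $t$ on a set of probability $\eta$. Then (\ref{E:two}) gives $2\omega(t)\ge(1-\eta)\omega(s)+\eta\omega(t)$. Let $\eta\to0$.
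\end{proof}

For the density power divergence, (\ref{E:two}) fails for every $\beta>0$ whenever the $P$-essential infimum of $f$ is zero. This includes every null density whose positivity set has infinite Lebesgue or counting measure.

The functional density power divergences (Ray et al., 2023) are
\[
\varphi\Big(\int f^{1+\beta}\Big)-\frac{1+\beta}{\beta}\,\varphi\Big(\int f^\beta g\Big)+\frac1\beta\,\varphi\Big(\int g^{1+\beta}\Big).
\]
We take $\varphi$ twice continuously differentiable on $(0,\infty)$, with $\kappa(t)=t\varphi'(t)$ positive and nondecreasing. The class contains the density power divergence, its logarithmic version, and the bridge divergences between them.

\begin{corollary}
A member of this class is universally consistent at every bounded Lebesgue density on $\R$ if and only if $\varphi(t)=c_1\log t+c_2$.
\end{corollary}

\begin{proof}
Put $w=f^\beta$ and $s=T-E[T]$. Up to the factor $1+\beta$,
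\[
U(Q,T)=\varphi'(E_Qw)\,E_Q[ws]-\varphi'(\bar w)\,E[ws].
\]
If $\kappa$ is constant, this is a positive multiple of $E_Q[w(T-\tau)]$, and (\ref{E:direct}) applies.

Otherwise choose $t_0<t_1$ with $\kappa(t_0)<\kappa(t_1)$. Let $P$ be normal, with its variance chosen so that $\bar w=t_1$. By the Cauchy--Schwarz inequality, the derivative of $U(P_{\theta T},T)$ at zero satisfies
\[
\varphi'(\bar w)E[ws^2]+\varphi''(\bar w)(E[ws])^2>\kappa'(\bar w)(E[ws])^2/\bar w\ge0.
\]
Take disjoint intervals $A$ and $B$ on which $w\le\eta\le t_0$. For $Q=P(\cdot\mid A)$,
\begin{align*}
U(Q,\one_B)&=P(B)\{\kappa(\bar w)-\kappa(E_Qw)\}-\varphi'(\bar w)E[w\one_B]\\
&\ge P(B)\{\kappa(t_1)-\kappa(t_0)-\eta\varphi'(t_1)\}.
\end{align*}
This is positive for small $\eta$, and Lemma \ref{L:empty} gives a blind alternative.
\end{proof}

\subsection{The $\beta$-score in natural exponential families}

The families of Lemma \ref{L:empty} are constructed for the purpose. We now show that the test (\ref{E:R}) fails in ordinary models too. The first step applies to any model.

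\begin{proposition}\label{P:degree}
Let $\Theta\subset\R^p$ be open and let $\psi:\Theta\to\R^p$ be continuous, with $\psi(\theta_0)=0$ and a nonsingular derivative at $\theta_0$. Suppose that $\psi(\theta)\to\psi_\infty\ne0$ as $\theta$ leaves every compact subset of $\Theta$. Then $\psi$ has a second zero.
\end{proposition}

\begin{proof}
The set $\{|\psi-\psi_\infty|\ge|\psi_\infty|/2\}$ is compact and contains $\theta_0$. Enclose it in a bounded open set whose closure lies in $\Theta$. On the boundary of that set, $\psi$ is homotopic to the constant $\psi_\infty$ through maps without zeros. Its Brouwer degree is therefore $0$. If $\theta_0$ were the only zero, the degree would be $\pm1$.
\end{proof}

\begin{theorem}\label{T:normal}
Let $f_\theta(x)=h(x)\exp\{\theta^\top x-\Lambda(\theta)\}$ be Lebesgue densities on $\R^p$ whose natural parameter space $\Theta$ is open. Assume that $h$ is continuous on $\R^p$ and that each $f_\theta$ is bounded.
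\begin{enumerate}
\item[a)] The test (\ref{E:R}) is consistent against all $\theta\ne\theta_0$ if and only if $\xi_\beta(\theta_0)=0$.
\item[b)] If $p=1$ and $\xi_\beta(\theta_0)\ne0$, then one of the one-sided tests of $\theta\le\theta_0$ and $\theta\ge\theta_0$ based on the signed root of (\ref{E:R}) has size tending to one.
\item[c)] For a normal family with fixed covariance matrix, $\xi_\beta\equiv0$. For every other family there is a set $\mathcal B$, with no accumulation point in $(0,\infty)$, such that for each $\beta\notin\mathcal B$ one has $\xi_\beta(\theta_0)\ne0$ outside a closed null subset of $\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The densities $f_{\theta\pm ce_i}$ are bounded, where $e_i$ are the coordinate vectors and $c>0$ is small. Hence every $f_\theta$ decays exponentially.

a) Put $g=s_{\theta_0}f_{\theta_0}^\beta$, so that the mean score is $\psi(\theta)=E_\theta g-\xi_\beta(\theta_0)$. For $\eta>0$, the set $F=\{|g|\ge\eta\}$ is a compact subset of the open set $\{h>0\}$. We show that $P_\theta(F)\to0$ as $\theta$ leaves the compact subsets of $\Theta$.

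If $\theta$ tends to a finite boundary point, then $\Lambda(\theta)\to\infty$ by Fatou's lemma, and the claim follows. Suppose that $|\theta|\to\infty$. Choose $\rho>0$ so that $h$ is bounded above and away from zero on the closed $\rho$-neighborhood of $F$. Then
\[
1\ge P_\theta(F+\rho\theta/|\theta|)\ge c\,e^{\rho|\theta|}P_\theta(F),
\]
and the claim follows again.

Since $g$ is bounded and $\eta$ is arbitrary, $\psi(\theta)\to-\xi_\beta(\theta_0)$. The derivative of $\psi$ at $\theta_0$ is the positive definite matrix $J_\beta(\theta_0)$. If $\xi_\beta(\theta_0)\ne0$, Proposition \ref{P:degree} gives a blind alternative. If $\xi_\beta(\theta_0)=0$, the scores (\ref{E:breg}) and (\ref{E:norm}) coincide in this family. Then (\ref{E:direct}), with $T=(\theta-\theta_0)^\top x$, gives $(\theta-\theta_0)^\top\psi(\theta)>0$.

b) The function $\psi$ has the same nonzero limit at both ends of $\Theta$. Near one of the ends, its sign is opposite to that of $\theta-\theta_0$. At such a $\theta$ the signed root diverges in the wrong direction.

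c) The normal case follows from symmetry. In general, put $I_\beta(\theta)=\int f_\theta^{1+\beta}$. This function is analytic in $\theta$ and in $\beta>0$, and $\nabla I_\beta=(1+\beta)\xi_\beta$. Let $\mathcal B$ be the set of $\beta$ for which $I_\beta$ is constant. For $\beta\notin\mathcal B$, the zero set of the analytic map $\xi_\beta$ is closed and null.

Suppose that $\mathcal B$ has an accumulation point in $(0,\infty)$. By analyticity, $\mathcal B=(0,\infty)$. Letting $\beta\to\infty$ in $I_\beta^{1/(1+\beta)}$ shows that $\max_xf_\theta(x)$ has a value $\bar f$ that does not depend on $\theta$. If $x$ is a mode of $f_\theta$, then $\vartheta\mapsto f_\vartheta(x)$ is maximized at $\theta$, and so $x=\nabla\Lambda(\theta)$. Thus $f_\theta$ has the unique mode $\nabla\Lambda(\theta)$.

The identity $f_\theta(\nabla\Lambda(\theta))=\bar f$ says that $h=\bar f\exp(-\Lambda^*)$ on the open set $\nabla\Lambda(\Theta)$, where $\Lambda^*$ is the Legendre transform. Hence $-\log f_\theta$ is smooth near its mode, with Hessian $\{\nabla^2\Lambda(\theta)\}^{-1}$ there. Laplace's method gives
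\[
I_\beta(\theta)\sim\bar f^{\,1+\beta}\Big(\frac{2\pi}{1+\beta}\Big)^{p/2}\{\det\nabla^2\Lambda(\theta)\}^{1/2},\qquad\beta\to\infty.
\]
Therefore $\det\nabla^2\Lambda$ is constant.

We now use the classification of complete parabolic affine spheres (Calabi, 1958; Cheng and Yau, 1986). It states that if a smooth convex function on an open convex set has a constant positive Hessian determinant and tends to infinity at every finite boundary point, then the set is $\R^p$ and the function is quadratic. For functions on all of $\R^p$ this is the J\"orgens--Calabi--Pogorelov theorem. It follows that $\Lambda$ is quadratic, so the family is normal.
\end{proof}

The last step is a known way of recognizing normal families from their generalized variance; see Kokonendji and Masmoudi (2006).

\section{A consistent statistic for composite null hypotheses}

Consider a minimal exponential family $f_\theta(x)=h(x)\exp\{\theta^\top T(x)-\Lambda(\theta)\}$, with respect to any dominating measure and with open natural parameter space. Let $\Theta_0=\{\theta:m(\theta)=0\}$, where $m$ has $r$ components and $M=\partial m^\top/\partial\theta$ is continuous and of rank $r$. A \emph{restricted root} is a point $\tilde\theta\in\Theta_0$ for which
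\[
U_{\beta,n}(\tilde\theta)+M(\tilde\theta)\tilde\lambda=0\quad\text{for some }\tilde\lambda\in\R^r.
\]
In Lagrange multiplier form, the statistic of BGMP is
\[
\widetilde R_{\beta,n}=n\tilde\lambda^\top(W^\top K_\beta W)^{-1}\tilde\lambda,\qquad
W=J_\beta^{-1}M(M^\top J_\beta^{-1}M)^{-1},
\]
with all matrices evaluated at $\tilde\theta$. The choice $m(\theta)=\theta-\theta_0$ gives (\ref{E:R}).

\begin{definition}
The augmented Rao-type statistic is
\[
R^+_{\beta,n}=\widetilde R_{\beta,n}+nV_n(\tilde\theta)^4,\qquad
V_n(\vartheta)=\frac{n^{-1}\sum_{i=1}^nf_\vartheta^\beta(X_i)}{\int f_\vartheta^{1+\beta}}-1.
\]
The null hypothesis is rejected when $R^+_{\beta,n}>\chi^2_{r,\alpha}$.
\end{definition}

\begin{theorem}\label{T:repair}
Let $\mathcal K\subset\Theta_0$ be compact, and assume that $f_\vartheta$ is bounded for each $\vartheta$ in a neighborhood of $\mathcal K$ in $\Theta$.
\begin{enumerate}
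\item[a)] Let $\theta_0\in\mathcal K$, and let the data be i.i.d.\ from $G_n$, with $\|G_n-P_{\theta_0}\|_\tv=O(n^{-1/2})$. If $\tilde\theta-\theta_0=O_P(n^{-1/2})$, then $R^+_{\beta,n}-\widetilde R_{\beta,n}=O_P(n^{-1})$.
\item[b)] There are constants $c,C>0$ with the following property for all $n$ and all $\theta\in\Theta$. Put $\Delta=\min\{1,\mathrm{dist}(\theta,\mathcal K)\}$, and let the data be i.i.d.\ from $f_\theta$. With probability at least $1-Ce^{-cn\Delta^2}$, after any replacement of at most $cn\Delta$ observations, every restricted root $\tilde\theta\in\mathcal K$ gives
\[
R^+_{\beta,n}\ge cn\Delta^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Constants below depend only on the model, $m$, $\mathcal K$ and $\beta$. As in Theorem \ref{T:normal}, we have $f_\vartheta\le Ce^{-c|T|}$ uniformly for $\vartheta$ near $\mathcal K$. The summands of $U_{\beta,n}(\vartheta)$ and $V_n(\vartheta)$ are therefore bounded and Lipschitz in $\vartheta$ there, uniformly in $x$. In a), this gives $V_n(\tilde\theta)=O_P(n^{-1/2})$, which proves the claim.

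For b), fix $\vartheta\in\mathcal K$. Let $\psi$ and $v$ be the expectations of $U_{\beta,n}(\vartheta)$ and $V_n(\vartheta)$ under $f_\theta$. We first prove that
\begin{equation}
|\psi|+v^2\ge c_1\min\{1,|\theta-\vartheta|\}\qquad\text{for all }\theta\in\Theta,\ \vartheta\in\mathcal K. \label{E:pop}
\end{equation}
As a function of $\theta$, $\psi$ vanishes at $\vartheta$, has derivative $J_\beta(\vartheta)$ there, and has locally bounded second derivatives. Hence $|\psi|\ge c|\theta-\vartheta|$ for $|\theta-\vartheta|\le\rho$, where $\rho>0$ can be chosen uniformly over $\mathcal K$.

Now let $|\theta-\vartheta|>\rho$. Put $w=f_\vartheta^\beta$, $\bar w=E_\vartheta w$ and $G(\theta)=\log\int wh\,e^{\theta^\top T}$. The function $G$ is finite and convex on $\Theta$. Its Hessian is positive definite and jointly continuous in $(\theta,\vartheta)$. Since its derivative along the segment from $\vartheta$ to $\theta$ is increasing, $|\nabla G(\theta)-\nabla G(\vartheta)|\ge c$. Moreover,
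\[
\xi_\beta(\vartheta)=\bar w\{\nabla G(\vartheta)-E_\vartheta T\},\qquad
\psi+\xi_\beta(\vartheta)=\bar w(1+v)\{\nabla G(\theta)-E_\vartheta T\}.
\]
These two identities give
\begin{equation}
\psi=\bar w(1+v)\{\nabla G(\theta)-\nabla G(\vartheta)\}+v\,\xi_\beta(\vartheta). \label{E:split}
\end{equation}
So either $|v|\ge1/2$ or $|\psi|+|v|\,|\xi_\beta(\vartheta)|\ge c$. In both cases (\ref{E:pop}) follows.

Let $Z_n$ be the supremum over $\vartheta\in\mathcal K$ of $|U_{\beta,n}(\vartheta)-\psi|+|V_n(\vartheta)-v|$. The entropy bound for Lipschitz parametric classes (van der Vaart, 1998, Chapter 19) gives $E_\theta Z_n\le Cn^{-1/2}$, uniformly in $\theta$. The bounded differences inequality then gives $P_\theta(Z_n>t)\le Ce^{-cnt^2}$. Replacing $\epsilon n$ observations changes $Z_n$ by at most $C\epsilon$.

Take $t$ and $\epsilon$ to be small multiples of $\Delta$. Since $V_n$ is bounded, (\ref{E:pop}) shows that, with the stated probability, every modified sample satisfies
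\[
|U_{\beta,n}(\vartheta)|+V_n(\vartheta)^2\ge c_1\Delta/2\qquad\text{for all }\vartheta\in\mathcal K.
\]
Finally, $K_\beta$ is positive definite because $J_\beta=E_\vartheta[u_\beta s_\vartheta^\top]$ is. By compactness, a restricted root in $\mathcal K$ has $\widetilde R_{\beta,n}\ge cn|\tilde\lambda|^2\ge c'n|U_{\beta,n}(\tilde\theta)|^2$. The result follows.
\end{proof}

Part a) covers the null hypothesis, Pitman alternatives and contiguous contamination. The limit laws of BGMP, and their level and power influence functions, are therefore unchanged. For a compact null, part b) gives consistency uniformly over all alternatives with $\sqrt n\,\Delta\to\infty$, whichever restricted root is used. For a noncompact null it gives consistency whenever the restricted estimator is tight in $\Theta_0$.

\begin{remark}
\normalfont Identity (\ref{E:split}) explains the blind alternatives. The first term is the mean of the normalized score, which is nonzero at every alternative, and the second term can cancel it. Using the normalized score alone removes the cancellation but does not give (\ref{E:pop}). Indeed, suppose that a $p$-dimensional mean score is locally nondegenerate and has a limit as $\theta$ leaves the compact subsets of $\Theta$. Either that limit is zero, or Proposition \ref{P:degree} gives a second root. For such scores, a bound of the form (\ref{E:pop}) needs an additional statistic.
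\end{remark}

\section{Robustness analysis}

The normalized score is universally consistent, but with continuous data it is unbounded in some exponential families. Other divergences have bounded influence in all of them. An example is the squared maximum mean discrepancy with a bounded kernel $\gamma$ (Briol et al., 2019). Its $a_Q$ is proportional to the centered version of $\int\gamma(x,\cdot)\,d(Q-P)(x)$. We show that no divergence has both properties.

Let $\mathcal T$ be the set of statistics with $E[e^{t|T|}]<\infty$ for every $t$. These generate the exponential families through $P$ with parameter space $\R$. The set $\mathcal T$ is a Banach space under the Orlicz norm
\[
\|T\|=\inf\{c>0:E[e^{|T|/c}]\le2\},
\]
and $\|\one_B\|=1/\log\{1+1/P(B)\}$.

\begin{definition}
Let $\mathcal O\subset\mathcal Q$ be open in total variation. A score functional is universally robust on $\mathcal O$ if, for every $T\in\mathcal T$, the expectations $E[a_QT]$ exist for $Q\in\mathcal O$ and there is a finite $C_T$ such that
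\[
|U(Q,T)-U(Q',T)|\le C_T\|Q-Q'\|_\tv,\qquad Q,Q'\in\mathcal O.
\]
\end{definition}

The constant may depend on the model in any way. When $U(Q,T)=E_Q[LT]$, the condition says that each $LT$ is essentially bounded, which is the criterion of BGMP. In the next theorem $U$ need not be linear in $Q$, and no positivity is assumed. Let $\mathcal S$ be any linear space of bounded functions such that every bounded function is a bounded almost sure limit of members of $\mathcal S$. Examples are the smooth functions with compact support, and the polynomials when $P$ has compact support.

\begin{theorem}\label{T:nogo}
\begin{enumerate}
\item[a)] Suppose that $P$ has no atoms. If a score functional with any finite number of components is universally robust on $\mathcal O$, then its blind alternatives $P_T$ with $T\in\mathcal S$ are dense in $\mathcal O$ in total variation.
\item[b)] Suppose that $P$ is discrete, with probability function $f$. For every $\beta>0$, the operator (\ref{E:norm}) with $w=f^\beta$ is universally robust on $\mathcal Q$, and it is consistent in the family generated by any nonconstant $T\in\mathcal T$.
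\end{enumerate}
\end{theorem}

\begin{proof}
a) For $Q\in\mathcal O$, the map $U(Q,\cdot)$ is a pointwise limit on $\mathcal T$ of continuous linear maps, obtained by truncating $a_Q$. It is therefore continuous. The uniform boundedness principle now gives a single constant $C$ such that
\begin{equation}
|U(Q,T)-U(Q',T)|\le C\,\|T\|\,\|Q-Q'\|_\tv,\qquad T\in\mathcal T,\ Q,Q'\in\mathcal O. \label{E:ubp}
\end{equation}
Taking $|T|\le1$ shows that $Q\mapsto a_Q$ is continuous into $L^1(P)$.

Let $\mathcal O'\subset\mathcal O\setminus\{P\}$ be open and nonempty. It contains distributions $P_S$ with $S$ bounded. Among these choose $Q=P_S$ for which the dimension $l$ of the span of the components of $a_Q$ is largest. If $l=0$, every $P_T\in\mathcal O'$ is blind, and we may take $T\in\mathcal S$. Otherwise select $l$ linearly independent components. They remain independent at all $P_T$ in a ball $\mathcal O''\subset\mathcal O'$ around $Q$, and by maximality they span the other components there. It suffices to make these $l$ components vanish, so we discard the others.

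The vector $a_Q$ has mean zero and is not confined to a hyperplane through the origin. Hence, for each unit vector $e$, the support of its law contains a point $z$ with $e^\top z>0$. By compactness of the sphere, finitely many distinct support points $z_1,\dots,z_d$ generate $\R^l$ as a cone. Express the coordinate vectors and their negatives as nonnegative combinations of these points. This yields continuous functions $t_j\ge0$ on the closed unit ball of $\R^l$ such that
\[
\sum_{j=1}^dt_j(y)z_j=U(Q,S)+y,\qquad|y|\le1.
\]

For small $\eta>0$, the sets $\{|a_Q-z_j|<\eta\}$ are disjoint and have positive probability. As $P$ has no atoms, for every small $\delta>0$ they contain sets $B_j$ with $P(B_j)=\delta$. Define
\[
T_y=S-\frac1\delta\sum_{j=1}^dt_j(y)\one_{B_j}.
\]
The following estimates hold uniformly in $y$, with constants independent of $\eta$ and $\delta$. First,
\[
U(Q,T_y)=U(Q,S)-\sum_jt_j(y)E[a_Q\mid B_j]=-y+O(\eta).
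\]
Second, $P_{T_y}$ is obtained from $Q$ by removing some mass from $\bigcup_jB_j$ and renormalizing. Thus
\[
\|P_{T_y}-Q\|_\tv\le Q\Big(\bigcup_jB_j\Big)=O(\delta).
\]
Third, $\|T_y\|=O(1/\{\delta\log(1/\delta)\})$. Inserting these estimates in (\ref{E:ubp}) gives
\[
y+U(P_{T_y},T_y)=O(\eta)+O\big(1/\log(1/\delta)\big).
\]

Fix $\eta$, and then $\delta$, so that the left side has norm at most $1/2$ and all the $P_{T_y}$ lie within half the radius of $\mathcal O''$ from $Q$. Now replace $S$ and the $\one_{B_j}$ in the definition of $T_y$ by bounded almost sure approximations from $\mathcal S$. By dominated convergence, this changes $T_y$ in norm and $P_{T_y}$ in total variation by arbitrarily little, uniformly in $y$. By (\ref{E:ubp}) we may therefore assume that
\[
T_y\in\mathcal S,\qquad P_{T_y}\in\mathcal O'',\qquad|y+U(P_{T_y},T_y)|\le1\qquad(|y|\le1).
\]
The continuous map $y\mapsto y+U(P_{T_y},T_y)$ sends the closed unit ball into itself. By Brouwer's theorem it has a fixed point $y$. Then $P_{T_y}$ is a blind alternative in $\mathcal O'$.

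b) For $T\in\mathcal T$ and every atom $x$, we have $f(x)e^{|T(x)|}\le E[e^{|T|}]$. Hence $f^\beta|T|$ is bounded, and so is $LT$. Consistency follows from (\ref{E:direct}) applied to $\theta T$.
\end{proof}

\begin{remark}
\normalfont Each of the two properties can be had alone. The disparities of Lindsay (1994) give $U(Q,T)=\mathrm{Cov}\{\ell(dQ/dP),T\}$ with $\ell$ strictly increasing. They are universally consistent, but have the influence function of the likelihood. Linearity in $T$ is also essential. The centered, clipped version of $T$ is bounded and, when nonconstant, gives a consistent test in the family $\{P_{\theta T}\}$. For continuous data, the model-by-model approach thus achieves what no single divergence can.
\end{remark}

\section{Examples}

\subsection{Example 1 (The normal mean on another scale)}

The first example of BGMP tests the mean of a normal population with known variance. Take $X\sim N(\mu,1)$ and $H_0:\mu=0$, but suppose that the data are recorded as $Y=e^X$. The classical test is unaffected. The weight $f_0^\beta(Y)$ becomes proportional to $\exp\{-\beta(X+1)^2/2\}$, and
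\[
E_\mu\big[Xe^{-\beta(X+1)^2/2}\big]=\frac{\mu-\beta}{(1+\beta)^{3/2}}\exp\Big\{-\frac{\beta(\mu+1)^2}{2(1+\beta)}\Big\}.
\]
The mean score vanishes exactly when
\[
\log\Big(1-\frac\mu\beta\Big)=\frac{\beta\mu(\mu+2)}{2(1+\beta)}.
\]
The left side is concave and the right side is convex. Comparing their slopes at zero and their growth at $-\infty$ shows that there is exactly one nonzero solution $\mu^*$, and that it is negative.

Numerically, $\mu^*\approx-4.91$ for $\beta=1/2$ and $\mu^*\approx-3.68$ for $\beta=1$. In the second case the variance of the score at $\mu^*$ is about $0.53$ times its null variance. The limiting power at level $0.05$ is then about $0.007$. For every $\mu<\mu^*$, the one-sided test concludes that $\mu>0$ with probability tending to one.

\subsection{Example 2 (Gamma and Wishart families)}

The gamma family with known shape greater than one satisfies the assumptions of Theorem \ref{T:normal}. So does the $d\times d$ Wishart family with known degrees of freedom greater than $d+1$. In both, $I_\beta(t\theta)=t^{p\beta}I_\beta(\theta)$, so $\xi_\beta$ never vanishes. The test (\ref{E:R}) is inconsistent for every null value and every $\beta>0$.

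Continuity of $h$ cannot be dropped from that theorem. For the exponential distribution with rate $\lambda$ and null value one, the mean score vanishes when
\[
(1+\beta)^2\lambda(\lambda+\beta-1)=\beta(\lambda+\beta)^2.
\]
The roots of this quadratic are $1$ and a negative number, so the test is consistent.

\subsection{Example 3 (The Poisson mean)}

Let $f$ be the Poisson probability function with mean $\lambda_0$, and put $f(-1)=0$. The score for the natural parameter is $x-\lambda_0$. Using $(x-\lambda_0)f(x)=\lambda_0\{f(x-1)-f(x)\}$ and a telescoping sum, we obtain
\[
-\frac{\xi_\beta}{\lambda_0}=\sum_{x\ge0}\int_{f(x-1)}^{f(x)}\{f(x)^\beta-t^\beta\}\,dt.
\]
All terms are nonnegative, and the one with $x=\lfloor\lambda_0-\sqrt{\lambda_0}\rfloor$ is of order $\lambda_0^{-(3+\beta)/2}$. The mean score is negative just below $\lambda_0$. As the true mean tends to zero, it tends to $-\xi_\beta-\lambda_0e^{-\beta\lambda_0}$, which is positive for large $\lambda_0$. For every $\beta>0$, there is therefore a blind alternative for all sufficiently large null means.

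Theorem \ref{T:repair} applies to all three examples and restores consistency in each.

\section{Concluding Remarks}

Positive efficiency and a bounded influence function do not ensure that a Rao-type test detects a false hypothesis. For averaged scores in exponential families, the missing condition is the Markov property (\ref{E:gen}). With continuous data, consistency cannot be combined with bounded influence in all such families. The density power divergence lacks the Markov property, and the normal mean conceals this because $\xi_\beta$ vanishes there. Users of the test can avoid the problem by adding the term $nV_n^4$, which needs only the weights already computed.

Two points remain open. We have not shown that the exceptional set $\mathcal B$ of Theorem \ref{T:normal} is always empty. For noncompact null hypotheses, Theorem \ref{T:repair} leaves the tightness of the restricted estimator to be checked in each model.

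\begin{thebibliography}{99}

\bibitem{AS} Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \textit{Annals of Mathematical Statistics}, \textbf{29}, 813--828.

\bibitem{Bad} Baddeley, A. J. (2000). Time-invariance estimating equations. \textit{Bernoulli}, \textbf{6}, 783--808.

\bibitem{BGMP} Basu, A., Ghosh, A., Martin, N. and Pardo, L. (2022). A robust generalization of the Rao test. \textit{Journal of Business and Economic Statistics}, \textbf{40}, 868--879. arXiv:1908.09794.

\bibitem{BHHJ} Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \textit{Biometrika}, \textbf{85}, 549--559.

\bibitem{BCR} Berg, C., Christensen, J. P. R. and Ressel, P. (1984). \textit{Harmonic Analysis on Semigroups}. Springer.

\bibitem{Bri} Briol, F.-X., Barp, A., Duncan, A. B. and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

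\bibitem{Cal} Calabi, E. (1958). Improper affine hyperspheres of convex type and a generalization of a theorem by K. J\"orgens. \textit{Michigan Mathematical Journal}, \textbf{5}, 105--126.

\bibitem{CY} Cheng, S.-Y. and Yau, S.-T. (1986). Complete affine hypersurfaces. Part I. The completeness of affine metrics. \textit{Communications on Pure and Applied Mathematics}, \textbf{39}, 839--866.

\bibitem{Cou} Courr\`ege, P. (1965). Sur la forme int\'egro-diff\'erentielle des op\'erateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum. \textit{S\'eminaire Brelot--Choquet--Deny}, \textbf{10}, expos\'e 2.

\bibitem{DL} Dom\'{\i}nguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \textit{Econometrica}, \textbf{72}, 1601--1615.

\bibitem{FLY} Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \textit{Econometrica}, \textbf{83}, 1497--1541.

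\bibitem{Fre} Freedman, D. A. (2007). How can the score test be inconsistent? \textit{The American Statistician}, \textbf{61}, 291--295.

\bibitem{FE} Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \textit{Journal of Multivariate Analysis}, \textbf{99}, 2053--2081.

\bibitem{HSP} He, X., Simpson, D. G. and Portnoy, S. L. (1990). Breakdown robustness of tests. \textit{Journal of the American Statistical Association}, \textbf{85}, 446--452.

\bibitem{HR} Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. \textit{Journal of the American Statistical Association}, \textbf{89}, 897--904.

\bibitem{JMP} Jaenada, M., Mill\'an, J. M. and Pardo, L. (2026). Robust tests for step-stress models under exponential lifetimes. arXiv:2609.17827.

\bibitem{JB} Jana, S. and Basu, A. (2019). A characterization of all single-integral, non-kernel divergence estimators. \textit{IEEE Transactions on Information Theory}, \textbf{65}, 7976--7984.

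\bibitem{JHHB} Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \textit{Biometrika}, \textbf{88}, 865--873.

\bibitem{KF} Kanamori, T. and Fujisawa, H. (2015). Robust estimation under heavy contamination using unnormalized models. \textit{Biometrika}, \textbf{102}, 559--572.

\bibitem{KA} Ke, T. and Avella Medina, M. (2026). The threshold breakdown point. arXiv:2605.04317.

\bibitem{KM} Kokonendji, C. C. and Masmoudi, A. (2006). A characterization of Poisson--Gaussian families by generalized variance. \textit{Bernoulli}, \textbf{12}, 371--379.

\bibitem{Lin} Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \textit{Annals of Statistics}, \textbf{22}, 1081--1114.

\bibitem{New} Newey, W. K. (1985). Generalized method of moments specification testing. \textit{Journal of Econometrics}, \textbf{29}, 229--256.

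\bibitem{Rao} Rao, C. R. (1948). Large sample tests of statistical hypotheses concerning several parameters with applications to problems of estimation. \textit{Proceedings of the Cambridge Philosophical Society}, \textbf{44}, 50--57.

\bibitem{Ray} Ray, S., Pal, S., Kar, S. K. and Basu, A. (2023). Characterizing the functional density power divergence class. \textit{IEEE Transactions on Information Theory}, \textbf{69}, 1141--1146.

\bibitem{Roy26} Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

\bibitem{Roy23} Roy, S., Sarkar, A., Ghosh, A. and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.

\bibitem{SWY} Small, C. G., Wang, J. and Yang, Z. (2000). Eliminating multiple root problems in estimation. \textit{Statistical Science}, \textbf{15}, 313--341.

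\bibitem{vdV} van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

\bibitem{Win} Windham, M. P. (1995). Robustifying model fitting. \textit{Journal of the Royal Statistical Society, Series B}, \textbf{57}, 599--609.

\end{thebibliography}

\end{document}
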